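\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sm}[1]{\langle #1\rangle}

\title{A product formula for small Pareto fronts in a hypercube,\\ with a localization transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K_n$ be the number of maxima, under the product order, among $n$ i.i.d.\ uniform points in $[0,1]^k$, where $k\ge3$ is fixed. Call a point a champion if no other point exceeds it in more than one coordinate. We ask how small $K_n$ has to be in order to force a champion, and find a sharp threshold. For fixed $\alpha\in(0,1)$, the conditional probability of a champion given $K_n\le\alpha\E K_n$ tends to one if $\alpha<k2^{1-k}$ and to zero if $\alpha>k2^{1-k}$. Below the threshold we prove, uniformly in $1\le j\le\alpha\E K_n$, the product formula
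\[
P(K_n=j)\sim c_j\,n^{1-k},\qquad \sum_{j\ge1}c_js^j=s\Big(\sum_{r\ge0}\E s^{K_r}\Big)^k .
\]
For every fixed $\alpha\in(0,1)$ we also determine $P(K_n\le\alpha\E K_n)$ up to a factor $1+o(1)$, together with the limit law of the single point that causes this event. In logarithmic coordinates, that point is pinned to the diagonal when $\alpha\le1-(k-1)^{1-k}$, and otherwise it is spread uniformly over a simplex.
\end{abstract}

\section{Introduction}
Fix an integer $k\ge3$ and write $[m]\equiv\{1,\dots,m\}$. For $x,y\in\R^k$, say that $y$ dominates $x$, and write $x\prec y$, if $x_l\le y_l$ for all $l\in[k]$. Let $X_1,X_2,\dots$ be independent uniform points of $[0,1]^k$.

Jacobovic and Zuk \cite{JZ} compare two ways in which a point can stand out from a sample. It may lie in the set $W$ of points that no sample point dominates, or in the much smaller set $S$ of points that dominate the whole sample. Accordingly, call $X_i$ a \emph{weak winner}, or a maximum, of $X_1,\dots,X_n$ if none of the others dominates it, and a \emph{strong winner} if it dominates all of them. The maxima form the Pareto front. Let $K_n$ be their number, with $K_0\equiv0$, and put $\mu_n\equiv\E K_n$. Typically $K_n$ is close to $\mu_n\sim\log^{k-1}(n)/(k-1)!$. A strong winner exists exactly when $K_n=1$, an event of probability $n^{1-k}$. This suggests the following question.
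\begin{quote}
\emph{If there are few weak winners, must one of them be almost a strong winner? How few is few?}
\end{quote}

Call $X_i$ a \emph{champion} if each of the other $n-1$ points exceeds it in at most one coordinate. A champion exceeds every other point in at least $k-1\ge2$ coordinates, so there is at most one. We show that the threshold for its existence is $K_n\approx k2^{1-k}\mu_n$. In dimension three this is as much as three quarters of the mean.

Below the threshold, the champion determines the individual probabilities of $K_n$. Define
\begin{equation}\label{eq:c}
g_i\equiv\sum_{r\ge0}P(K_r=i),\qquad c_j\equiv\sum_{i_1+\dots+i_k=j-1}g_{i_1}\cdots g_{i_k}\qquad(i\ge0,\ j\ge1).
\end{equation}
Our main result is that, for each $\alpha<k2^{1-k}$, there is $\rho>0$ such that
\begin{equation}\label{eq:main}
P(K_n=j)=c_j\,n^{1-k}\big(1+O(n^{-\rho})\big)\quad\text{uniformly in }1\le j\le\alpha\mu_n .
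\end{equation}
Thus a whole initial segment of the distribution depends on $n$, asymptotically, only through a common factor. The constant $k2^{1-k}$ cannot be increased.

We also find an asymptotic equivalent of $P(K_n\le\alpha\mu_n)$ for every fixed $\alpha\in(0,1)$. It reveals a transition at $\alpha=1-(k-1)^{1-k}$, where the exceptional point detaches from the diagonal. The power of $\log n$ in the formula is $(k-1)/2$ below this value, $k-2$ at it, and $k-1$ above it.

Section \ref{sec:product} is devoted to \eqref{eq:main} and the champion. Section \ref{sec:related} treats the second transition and the growth of the coefficients $c_j$.

\subsection{Related literature}
The distribution of $K_n$ was first studied by Barndorff-Nielsen and Sobel \cite{BS}. In the plane, $K_n$ is distributed as the number of records in a random permutation. Hence $P(K_n=j)/P(K_n=1)\sim\log^{j-1}(n)/(j-1)!$ for fixed $j$, and \eqref{eq:main} is false for $k=2$. In general fixed dimension, the variance is of order $\log^{k-1}n$ \cite{BCHL}, so $K_n/\mu_n\to1$ in probability. Central limit theorems and rates of convergence appear in \cite{Bar,BDHT,BM}. Their error terms are negative powers of $\log n$, so they do not describe the events considered here, whose probabilities are negative powers of $n$. From \cite{JZ} we take the comparison of weak and strong winners. The correlation inequality stated there is not used.

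The closest work on the effect of one exceptional point seems to be that of Fill \cite{Fill}. He identifies the limit law of the number of maxima removed by a new maximum, and bounds its tail at $m$ from below by $\exp[-O(m^{1/(k-1)})]$. The opposite extreme $K_n=n$ is studied by Elvey Price and Park \cite{EP}. In dimensions of order $\log n$, Poisson limits are obtained in \cite{IJ}, and rare points are shown to produce stable fluctuations in \cite{BIJM}.

Several of our ideas have known sources. Logarithmic coordinates and finite-range approximation are standard for this model \cite{Bar,BDHT}. A champion $(k-1)$-dominates the sample in the terminology of \cite{Chan}. The merging step in Lemma \ref{lem:cover} is in the spirit of the circle covering theorem \cite{GG}. Lemma \ref{lem:conc} combines the method of Janson's lower-tail inequality \cite{Janson} with a change of intensity on a stopping set, as in \cite{Zuyev}. Theorem \ref{thm:sharp} is a geometric relative of Nagaev's one-big-jump asymptotics for stretched exponential sums \cite{Nagaev}. We use the Mecke formula and the Harris inequality (bounded increasing functions of a Poisson process are nonnegatively correlated) as given in \cite{LP}.

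\section{A product formula}\label{sec:product}
Let $\mathcal C_n$ be the event that $X_1,\dots,X_n$ have a champion. On $\mathcal C_n$, the points that exceed the champion in coordinate $l$ are its \emph{$l$-rivals}.

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and $\alpha\in(0,1)$. The numbers $c_j$ are finite, and the following holds for some $\rho=\rho(k,\alpha)>0$.
\begin{enumerate}
\item If $\alpha<k2^{1-k}$, then uniformly in $1\le j\le\alpha\mu_n$,
\[
P(K_n=j)=c_jn^{1-k}\big(1+O(n^{-\rho})\big),\qquad P(\mathcal C_n\mid K_n=j)=1-O(n^{-\rho}).
\]
Moreover, let $r_l$ be the number of $l$-rivals and $i_l$ the number of maxima among them. Given $\mathcal C_n\cap\{K_n=j\}$, the law of $(r_l,i_l)_{l\in[k]}$ is within total variation distance $O(n^{-\rho})$ of the law with weights
\begin{equation}\label{eq:law}
c_j^{-1}\prod_{l=1}^kP(K_{r_l}=i_l),\qquad i_1+\dots+i_k=j-1 .
\end{equation}
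\item If $\alpha>k2^{1-k}$, then
\[
P(\mathcal C_n\mid K_n\le\alpha\mu_n)\le\frac{n^{1-k}\sum_{j\le\alpha\mu_n}c_j}{P(K_n\le\alpha\mu_n)}=O(n^{-\rho}).
\]
In particular, \eqref{eq:main} fails.
\end{enumerate}
\end{theorem}

\begin{remark}
The number $g_i$ is the expected total time that the sequence $(K_r)_{r\ge0}$ spends at level $i$. Thus $g_0=1$ and $g_1=\zeta(k-1)$, which gives $P(K_n=2)\sim k\zeta(k-1)n^{1-k}$. Theorem \ref{thm:main} makes no claim at $\alpha=k2^{1-k}$.
\end{remark}

From now on $d\equiv k-1$, $L\equiv\log n$ and $\one\equiv(1,\dots,1)$. For $z\in\R^k$ and $B\subseteq[k]$, put $z_B\equiv\sum_{l\in B}z_l$ and $\sm z\equiv z_{[k]}$, and let $H\equiv\{v\in\R^k:\sm v=0\}$. The symbols $\wedge,\vee$ denote coordinatewise minimum and maximum. Distances are in the supremum norm unless a norm is indicated. Constants $C$ do not depend on $n$ and may change between lines.

\subsection{A covering problem}
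Let $\Delta\equiv\{x\in\R_+^k:\sm x=1\}$, and normalize $d$-dimensional volume so that $\vol\Delta=1$. The \emph{shadow} of $z\in\R_+^k$ is $\Delta(z)\equiv\{x\in\Delta:x\prec z\}$, and the \emph{cost} of $z$ is $\sm z-1$. Note that $\Delta(z)\cap\Delta(z')=\Delta(z\wedge z')$. The shadow is empty when the cost is negative, and is a single point when the cost is zero. When the cost is $h>0$,
\begin{equation}\label{eq:hd}
\emptyset\ne\Delta(z)\subseteq z-h\Delta,\qquad\text{so}\qquad\vol\Delta(z)\le h^d .
\end{equation}
Inclusion--exclusion, applied to $x$ and to $z-x$ respectively, gives
\begin{equation}\label{eq:Psi}
\Psi(z)\equiv1-\vol\Delta(z)=\sum_{\emptyset\ne B\subseteq[k]}(-1)^{|B|+1}(1-z_B)_+^d
=1-\sum_{B\subseteq[k]}(-1)^{|B|}(\sm z-1-z_B)_+^d .
\end{equation}
Since $d\ge2$, the function $\Psi$ is continuously differentiable. On the diagonal it is the classical tail of the largest of $k$ uniform spacings,
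\begin{equation}\label{eq:psi}
\psi(t)\equiv\Psi(t\one)=\sum_{i=1}^k(-1)^{i+1}\binom ki(1-it)_+^d .
\end{equation}

The $m$-fold convolution of the indicator of $[0,t]$ is $f_m(x)=\sum_i(-1)^i\binom mi(x-it)_+^{m-1}/(m-1)!$, and it is positive on $(0,mt)$. Put
\begin{equation}\label{eq:ab}
a\equiv f_d(1-t),\qquad b\equiv f_{d-1}(1-t).
\end{equation}
Differentiating \eqref{eq:Psi} gives $\partial_l\Psi(t\one)=-d!\,a$, which is negative for $1/k<t<1$. For $1/d<t<1$, the function $\Psi$ is $C^2$ near $t\one$ and $(\partial_{11}-\partial_{12})\Psi(t\one)=d!\,b>0$. Hence, for such $t$,
\begin{equation}\label{eq:hess}
\Psi(t\one+w)-\psi(t)\sim\tfrac12d!\,b\,\|w\|_2^2\qquad\text{as }w\to0\text{ in }H.
\end{equation}

The function $\psi$ decreases strictly from $1$ to $0$ on $[1/k,1]$. For $\alpha\in[0,1]$, define $t_\alpha\in[1/k,1]$ by $\psi(t_\alpha)=\alpha$, and set $I(\alpha)\equiv kt_\alpha-1$. Then $I$ is continuous, $I(0)=d$ and $I(1)=0$. The union bound $\psi(t)\le k(1-t)^d$ is an equality for $t\ge1/2$ and is strict for $t<1/2$. Therefore
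\begin{equation}\label{eq:I}
I(\alpha)\le d-k(\alpha/k)^{1/d},\qquad\text{with equality if and only if }\alpha\le k2^{-d}.
\end{equation}
Let $F(h)\equiv1-\psi((1+h)/k)$. This function is nondecreasing, it is strictly increasing on $[0,d]$, and $F(I(\alpha))=1-\alpha$. Finally, for $\alpha\in[0,1)$ put
\[
Z_\alpha\equiv\begin{cases}\{t_\alpha\one\},&t_\alpha\ge1/d,\\[2pt]
\{z:\ \sm z=kt_\alpha,\ z_l\ge I(\alpha)\text{ for all }l\},&t_\alpha\le1/d.\end{cases}
\]
The two definitions agree when $t_\alpha=1/d$.

\begin{lemma}\label{lem:cover}
The shadows of a finite or countable family of points, with positive costs of finite sum $h$, cover volume at most $F(h)$. If $h=I(\alpha)$ with $\alpha\in[0,1)$, then equality holds exactly when the family is a single point of $Z_\alpha$.
\end{lemma}

\begin{proof}
\emph{One point.} By the Brunn--Minkowski inequality, $(\vol\Delta(z))^{1/d}$ is concave on $\{z\in\R_+^k:\sm z\ge1\}$. It is also symmetric. Among points of cost $h$, it is therefore maximal at the diagonal point, and nondecreasing along every segment leading to that point. For $1/d<h<d$, the maximizer is unique by \eqref{eq:hess}. For $h=d$, the shadow must be all of $\Delta$, which forces $z=\one$. For $h\le1/d$, equality in the volume bound \eqref{eq:hd} holds exactly when $z_l\ge h$ for all $l$, and the diagonal point has this property.

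\emph{Finitely many points.} We show by induction that $m\ge2$ points cover at most $F(h)$, and strictly less when $h\le d$. If one shadow has zero volume, deleting its point proves both claims. Assume that all volumes are positive.

If the shadows are pairwise disjoint, move all points simultaneously along the segments to the diagonal points of equal cost. At the end all shadows would contain $\one/k$. Stop at the first time when two of them meet. At that time any two share at most one point, so the covered volume has not decreased.

We may thus assume that $\sm{z\wedge z'}\ge1$ for two members $z,z'$. Replace them by $z\vee z'$. Its shadow contains both old shadows, and the total cost falls by $\sm{z\wedge z'}-1\ge0$. The induction hypothesis gives the bound. It also gives strictness if $m\ge3$ or if the cost has fallen. In the remaining case, the family consists of two shadows with exactly one common point. They are convex bodies of dimension $d\ge2$, so their union is not convex. It is then a proper closed subset of the convex body $\Delta(z\vee z')$, and has smaller volume.

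\emph{Infinitely many points.} The bound follows by taking limits. Suppose that equality holds for points $z^1,z^2,\dots$ of costs $h_1,h_2,\dots$, with $h\le d$. Then $\sm{z^i\wedge z^j}\le1$ for $i\ne j$, since otherwise merging would lower the cost. Some shadow, say $\Delta(z^1)$, has positive volume, and this volume is at most $F(h_1)<1$.

Let $x=\sum_{i>m}h_i$. Delete the points with $i>m$, which loses volume at most $x^d$, and replace $z^1$ by $z^1+(x/k)\one$. The total cost is still $h$. By concavity and $\Delta(z^1+\one)=\Delta$, the first shadow gains volume at least $x/C$. Its intersection with $\Delta(z^i)$ is now the shadow of a point of cost at most $\min(x,h_i)$. The net gain is at least
\[
x/C-x^d-x^{d-1}\sum_i\min(x,h_i).
\]
This is positive for large $m$, contradicting the bound for finite families.
\end{proof}

\begin{lemma}\label{lem:stable}
For $\alpha\in[0,1)$ and $\varepsilon>0$ there is $\rho>0$ with the following property. Suppose that a finite family of points with positive costs has total cost at most $I(\alpha)+3\rho$ and leaves volume at most $\alpha+3\rho$ uncovered. Then one member is within $\varepsilon$ of $Z_\alpha$, and every other member has cost at most $\varepsilon$.
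\end{lemma}

\begin{proof}
Otherwise take counterexamples with $\rho\to0$. List each family by decreasing cost and pad it with copies of $\one/k$. Pass to a subsequence along which the $i$-th member converges for every $i$. The total costs are eventually at most $k$, so by \eqref{eq:hd} the members after the $m$-th cover at most $k(k/m)^{d-1}$. The volume covered by $m$ points is continuous in these points. Hence the limit family covers at least $1-\alpha$, and by Fatou's lemma its cost is at most $I(\alpha)$. By Lemma \ref{lem:cover}, its first member lies in $Z_\alpha$ and its second has cost zero, a contradiction.
\end{proof}

\subsection{The Poisson model}
Put $Y_{il}\equiv-\log(1-X_{il})$. This preserves the order and gives points $Y_i$ with density $e^{-\sm y}$ on $\R_+^k$. Define the \emph{height} $h(y)\equiv\sm y-L$ and put $\lambda_y\equiv e^{-h(y)}$. The cost of $y/L$ is then $h(y)/L$. Let $\eta$ be a Poisson process on $\R_+^k$ with intensity $\nu(dy)=\lambda_y\,dy$. The orthant $U_y\equiv\{x:y\prec x\}$ has measure $\nu(U_y)=\lambda_y$. For a finite set $\xi$, let $W(\xi)$ be the set of points of $\R_+^k$ dominated by no point of $\xi$.

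Let $N(A)$ be the number of maxima of $\eta$ in $A$, and put $N\equiv N(\R_+^k)$. With $\mathcal G$ a standard Gumbel variable, the Mecke formula gives
\begin{equation}\label{eq:M}
M(A)\equiv\E N(A)=\int_A\lambda_ye^{-\lambda_y}dy
=\frac1{d!}\,\E\Big[(L+\mathcal G)_+^d\,\vol\{x\in\Delta:(L+\mathcal G)x\in A\}\Big].
\end{equation}

\begin{lemma}\label{lem:transfer}
Consider an event that is determined by the set of maxima and implies that there are at most $\mu_n$ of them. Its probabilities $p$ for $\{Y_1,\dots,Y_n\}$ and $p'$ for $\eta$ satisfy $p=(1+O(n^{-1/3}))p'+O(e^{-n^{1/4}})$, uniformly over such events.
\end{lemma}

\begin{proof}
A subset $\xi$ of a configuration is its set of maxima exactly when $\xi$ is an antichain and no point of the configuration lies in $W(\xi)$. Let $w=\nu(W(\xi))/n$. On antichains of size $j$, the two laws of the set of maxima therefore have densities
\begin{equation}\label{eq:dens}
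\frac{n!}{(n-j)!}(1-w)^{n-j}\qquad\text{and}\qquad n^je^{-nw}
\end{equation}
with respect to $(\nu/n)^{\otimes j}/j!$. Let $j\le\mu_n$. If $w\le n^{-2/3}$, their ratio is $1+O(j^2/n+jw+nw^2)=1+O(n^{-1/3})$. Otherwise both are at most $n^je^{-n^{1/3}/2}$ for large $n$.
\end{proof}

Call a Borel set $A\subseteq\R_+^k$ an \emph{up-set} if $U_y\subseteq A$ for all $y\in A$. Let $N^\delta(A)$ be the number of maxima of $\eta\cap A\cap\{h\le\delta L\}$.

\begin{lemma}\label{lem:conc}
For every $\kappa>0$ there are $\delta_0(\kappa)>0$ and $C$ with the following property. If $0<\delta\le\delta_0(\kappa)$, then for all large $n$, all up-sets $A$ and all real $x$,
\[
P\big(N^\delta(A)\le M(A)-xL^{d-1}\big)\le Ce^{-\kappa x}.
\]
\end{lemma}

\begin{proof}
Let $\nu'$ and $\eta'$ be the restrictions of $\nu$ and $\eta$ to $A\cap\{h\le\delta L\}$. Put $V\equiv\nu'(W(\eta'))$ and $\Phi(\tau)\equiv\E e^{-\tau V}$, where $0\le\tau\le2\kappa L^{1-d}$.

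Fix $y\in A$. Split $\eta'$ into $\xi=\eta'\cap U_y$ and $\xi'=\eta'\setminus U_y$, and let $V_y\equiv\nu'(W(\xi'))$. Given $\xi$, both $V$ and $V_y-V=\nu'(W(\xi')\setminus W(\xi))$ are decreasing functions of $\xi'$. Also
\[
\E[V_y-V\mid\xi]\le\sum_{z\in\xi}q_y(z),\qquad q_y(z)\equiv\int_{x\prec z}e^{-\nu'(U_x\setminus U_y)}\,\nu'(dx).
\]
Since $V_y$ is independent of $\xi$, the Harris and Jensen inequalities give
\[
\E[e^{-\tau V}\mid\xi]\le\E e^{-\tau V_y}\cdot\exp\Big(\tau\sum_{z\in\xi}q_y(z)\Big).
\]
Taking expectations and rearranging,
\[
\E e^{-\tau V_y}\ge\Phi(\tau)\exp\Big(-\int_{U_y}(e^{\tau q_y}-1)\,d\nu'\Big)
\ge\Phi(\tau)\Big(1-\tau\int_{U_y}q_ye^{\tau q_y}\,d\nu'\Big).
\]
Now $y\in W(\eta')$ means that $\xi$ is empty, so $-\Phi'(\tau)=\int e^{-\nu'(U_y)}\,\E e^{-\tau V_y}\,\nu'(dy)$. Consequently,
\begin{equation}\label{eq:janson}
-\frac{\Phi'(\tau)}{\Phi(\tau)}\ge\E V-\tau\int e^{-\nu'(U_y)}\int_{U_y}q_ye^{\tau q_y}\,d\nu'\;\nu'(dy).
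\end{equation}

We next bound $q_y$. For $x\in A$, the ratio $\nu'(U_x)/\lambda_x$ is the probability that a Gamma$(k)$ variable is at most $\delta L-h(x)$. Hence $\nu'(U_x)\ge\frac34\lambda_x-1$ for large $n$, the case $h(x)>0$ being trivial. The points $x$ that dominate $y-(\log2)\one$ have measure at most $2^k\lambda_y$. Every other $x\in A$ satisfies $\nu(U_x\cap U_y)=\lambda_{x\vee y}\le\lambda_x/2$, and so $\nu'(U_x\setminus U_y)\ge\lambda_x/4-1$. Integrating over the height $u$ of $x$,
\[
q_y(z)\le2^k\lambda_y+\int_\R\frac{(h(z)-u)_+^d}{d!}\,e^{-u}e^{1-e^{-u}/4}\,du
\le2^k\lambda_y+C_0(1+h(z)_+)^d,
\]
where $C_0$ depends only on $k$.

Choose $\delta_0$ with $2\kappa C_0(2\delta_0)^{d-1}\le1/4$. For $h(z)\le\delta L$ and large $n$, we get $\tau q_y(z)\le(\lambda_y+1+h(z)_+)/4$. Hence $q_y(z)e^{\tau q_y(z)}\le Ce^{\lambda_y/2}(1+e^{h(z)/2})$. The double integral in \eqref{eq:janson} is thus at most
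\[
C\int_{\R_+^k}e^{-\lambda_y/4}\big(\lambda_y+\lambda_y^{1/2}\big)\lambda_y\,dy\le CL^d .
\]
Furthermore, $\E V\ge M(A)-\nu\{h>\delta L\}\ge M(A)-1$, and $\tau^2L^d=O(1)$ because $d\ge2$. Integrating \eqref{eq:janson} yields $\Phi(\tau)\le Ce^{-\tau M(A)}$.

Finally, compare the laws of the set of maxima under the intensities $s\nu'$ and $\nu'$, where $s>0$. As in \eqref{eq:dens}, the likelihood ratio is $s^{N^\delta(A)}e^{(1-s)V}$, so this variable has mean one. Take $\theta=\kappa L^{1-d}$, $s=e^{-2\theta}$ and $\tau=1-s\in[2\theta-2\theta^2,2\theta]$. By the Cauchy--Schwarz inequality and $\theta^2M(A)=O(1)$,
\[
\E e^{-\theta N^\delta(A)}\le\Phi(\tau)^{1/2}\le Ce^{-\theta M(A)} .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:one}
Let $\alpha\in[0,1)$ and $0<\varepsilon<I(\alpha)/(k+1)$. Let $\mathcal E$ be the event that $\eta$ has a point within $\varepsilon L$ of $LZ_\alpha$ and that all its other points have height at most $\varepsilon L$. Then, for all sufficiently small $\rho>0$,
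\[
P\big(\{N\le(\alpha+\rho)\mu_n\}\setminus\mathcal E\big)=O(n^{-I(\alpha)-\rho}).
\]
\end{lemma}

\begin{proof}
Write $I=I(\alpha)$. Take $\rho$ as in Lemma \ref{lem:stable}, then $\kappa=d!(I+\rho)/\rho$, and then $\delta=\min(\varepsilon,\delta_0(\kappa))$. Call a point high if its height exceeds $\delta L$, and let $T$ be the sum of the heights of the high points. For $\theta=(I+\rho)/(I+3\rho)<1$,
\[
\E e^{\theta T}=\exp\int_{\{h>\delta L\}}(e^{\theta h}-1)\,d\nu\longrightarrow1 .
\]
Hence $P(T>(I+3\rho)L)=O(n^{-I-\rho})$.

Now condition on the set $\xi$ of high points, which determines whether $\mathcal E$ occurs. Suppose that $T\le(I+3\rho)L$ and that $\mathcal E$ fails. By Lemma \ref{lem:stable}, the family $\xi/L$ leaves volume more than $\alpha+3\rho$ uncovered. It has at most $(I+3\rho)/\delta$ members, all in a fixed compact set. So \eqref{eq:M} gives $M(W(\xi))\ge(\alpha+3\rho-o(1))\mu_n$, uniformly in such $\xi$. Since $N\ge N^\delta(W(\xi))$, Lemma \ref{lem:conc} bounds the conditional probability of $N\le(\alpha+\rho)\mu_n$ by $Ce^{-\kappa\rho L/d!}=Cn^{-I-\rho}$.
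\end{proof}

On $\mathcal E$, the distinguished point has height at least $(I(\alpha)-k\varepsilon)L>\varepsilon L$. It is therefore the highest point, and in particular a maximum. It also follows that $P(\mathcal E)=O(L^dn^{-I(\alpha)+k\varepsilon})$. As $\varepsilon$ is arbitrary, Lemmas \ref{lem:transfer} and \ref{lem:one} give the rough bound
\begin{equation}\label{eq:rough}
P(K_n\le\alpha L^d/d!)\le n^{-I(\alpha)+o(1)} .
\end{equation}
This is uniform in $\alpha\in[0,1]$, because the left side is monotone in $\alpha$, the function $I$ is continuous, and $I(1)=0$.

\subsection{Proof of Theorem \ref{thm:main}}
In this proof, $\rho>0$ may decrease from one occurrence to the next.

\medskip\noindent\textbf{Step 1: an exact identity.}
Let $T_l\equiv\{i\le n:X_{il}>X_{1l}\}$. The sets $T_1,\dots,T_k$ are independent. Each size $|T_l|$ is uniform on $\{0,\dots,n-1\}$, and given its size, $T_l$ is a uniform subset of $\{2,\dots,n\}$. The point $X_1$ is the champion exactly when these sets are pairwise disjoint.

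Suppose that they are disjoint. Then $X_1$ is a maximum and dominates every other point outside $\bigcup_lT_l$. A point of $T_l$ can be dominated only by a point of $T_l$. Thus $K_n-1$ is the sum of the numbers of maxima within the $k$ groups. Given the sets, the orderings in coordinate $l$ of the points above $X_1$ and of the points below $X_1$ are uniform and independent. Each group lies entirely on one side. So the orderings within all groups, in all coordinates, are independent and uniform.

Let $\pi_n(\mathbf r)$ be the probability that independent uniform subsets of $[n-1]$ of sizes $r_1,\dots,r_k$ are pairwise disjoint, with $\pi_n(\mathbf r)=0$ if some $r_l\ge n$. Since the champion is unique,
\begin{equation}\label{eq:exact}
P(\mathcal C_n,\ K_n=j)=n^{-d}\sum_{\mathbf r\in\mathbb Z_+^k}\ \sum_{i_1+\dots+i_k=j-1}\pi_n(\mathbf r)\prod_{l=1}^kP(K_{r_l}=i_l)\ \le\ c_jn^{-d}.
\end{equation}
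Each term is the probability of a champion with the given values $(r_l,i_l)_{l\in[k]}$.

\medskip\noindent\textbf{Step 2: the size of $g_i$ and $c_j$.}
Put $x(u)\equiv(d!\,u)^{1/d}$. By \eqref{eq:hd}, $I(\alpha')\ge(1-\alpha')^{1/d}$. Together with $I(0)=d$, this gives $I(\alpha')+(\alpha')^{1/d}>1$ for all $\alpha'\in[0,1)$. Apply \eqref{eq:rough} to $K_r$ with $\alpha'=(x(i)/\log r)^d$. It follows that for each $\varepsilon>0$ there are $\rho>0$ and $r_0$ such that
\begin{equation}\label{eq:tail}
P(K_r\le i)\le e^{x(i)}r^{-1-\rho}\qquad\text{if }r\ge r_0\text{ and }\log r\ge(1+\varepsilon)x(i).
\end{equation}
In particular $g_i\le C_\varepsilon e^{(1+\varepsilon)x(i)}$, and every $c_j$ is finite.

The sequence $(K_r)$ starts at zero, rises by at most one in each step, and is almost surely unbounded. Hence $g_i\ge1$. For large $i$, let $r=\lfloor e^{(1-\varepsilon)x(i)}\rfloor$, and let $w_r$ be the volume of the part of the cube not dominated by $X_1,\dots,X_r$. Then $\E w_r=\mu_{r+1}/(r+1)=r^{-1+o(1)}$. By Markov's inequality and $K_r/\mu_r\to1$, with probability at least $1/3$ both $K_r\le i$ and $w_r\le2\E w_r$. On that event the sequence visits $i$ at a first time $\tau\ge r$. It stays there at least until a new point falls in the undominated region, which takes expected time $1/w_\tau\ge1/w_r$. Thus $g_i\ge1/(6\E w_r)=r^{1-o(1)}$.

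These bounds show that $g_i=e^{x(i)+o(L)}$, uniformly in $0\le i\le\mu_n$. The sum \eqref{eq:c} has $n^{o(1)}$ terms for $j\le\mu_n$. By concavity of $x(\cdot)$, uniformly in $1\le j\le\mu_n$,
\begin{equation}\label{eq:csize}
c_j=e^{kx(j/k)+o(L)}=n^{k(j/(k\mu_n))^{1/d}+o(1)} .
\end{equation}

\medskip\noindent\textbf{Step 3: the factor $\pi_n$ is negligible.}
Let $\alpha<k2^{-d}$ and $j\le\alpha\mu_n$. Choose $(\alpha/k)^{1/d}<\beta<\beta'<1/2$. We claim that the law \eqref{eq:law} gives mass $O(n^{-\rho})$ to the event $r_1>n^{\beta'}$.

Fix $(i_1,\dots,i_k)$. If $x(i_1)\le\beta L$, then \eqref{eq:tail} gives $\sum_{r>n^{\beta'}}P(K_r=i_1)\le Ce^{x(i_1)}n^{-\rho}$, while $\sum_lx(i_l)\le kx(j/k)$. If $x(i_1)>\beta L$, then $i_1$ exceeds $j/k$ by a fixed positive multiple of $\mu_n$. Strict concavity and compactness then give $\sum_lx(i_l)\le kx(j/k)-\rho L$. In both cases \eqref{eq:csize} bounds the mass by $n^{-\rho+o(1)}$. Summing over $(i_1,\dots,i_k)$ proves the claim.

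If all $r_l\le n^{\beta'}$, then $\pi_n(\mathbf r)\ge1-\binom k2n^{2\beta'}/(n-1)$. So \eqref{eq:exact} gives
\[
P(\mathcal C_n,\ K_n=j)=c_jn^{-d}\big(1+O(n^{-\rho})\big).
\]
Read term by term, it also gives the total variation statement.

\medskip\noindent\textbf{Step 4: there is a champion.}
Fix $\alpha'\in[0,\alpha]$. Then $t=t_{\alpha'}>1/2$ and $Z_{\alpha'}=\{t\one\}$. The probability that some $Y_i$ lies within $\varepsilon L$ of $tL\one$ and is exceeded in two coordinates by another point is at most
\[
\binom k2n^{2-(k+2)(t-\varepsilon)}=\binom k2n^{-I(\alpha')-(2t-1)+(k+2)\varepsilon}.
\]
Take $\varepsilon$ small. Lemmas \ref{lem:transfer} and \ref{lem:one} control the event that no maximum lies within $\varepsilon L$ of $tL\one$. Hence, for some $\rho'=\rho'(\alpha')>0$,
\[
P\big(\{K_n\le(\alpha'+\rho')\mu_n\}\setminus\mathcal C_n\big)=O(n^{-I(\alpha')-\rho'}).
\]
By \eqref{eq:I} and \eqref{eq:csize}, $c_jn^{-d}\ge n^{-I(\alpha')-\rho'/2}$ when $n$ is large and $j/\mu_n$ lies in a small neighborhood of $\alpha'$. Finitely many such neighborhoods cover $[0,\alpha]$. Therefore $P(\{K_n=j\}\setminus\mathcal C_n)=O(n^{-\rho}c_jn^{-d})$ uniformly in $j\le\alpha\mu_n$. This completes the proof of part 1.

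\medskip\noindent\textbf{Step 5: above the threshold.}
The inequality in part 2 follows from \eqref{eq:exact}. By \eqref{eq:csize}, the numerator is $n^{-d+k(\alpha/k)^{1/d}+o(1)}$. The denominator is $n^{-I(\alpha)+o(1)}$ by Theorem \ref{thm:sharp} below, whose proof does not use Theorem \ref{thm:main}. The strict inequality in \eqref{eq:I} finishes the proof. \qed

\section{Some related results}\label{sec:related}

\subsection{A localization transition}
Fix $\alpha\in(0,1)$. Let $t=t_\alpha\in(1/k,1)$ solve $\psi(t)=\alpha$, with $\psi$ as in \eqref{eq:psi}, and let $a,b$ be given by \eqref{eq:ab}. The value $t=1/d$ corresponds to $\alpha_c\equiv1-d^{-d}$. Define an exponent $\omega$ and a function $J$ on the hyperplane $H$ as follows:
\[
\begin{array}{lll}
\alpha<\alpha_c:&\omega=1/2,&J(v)=b\|v\|_2^2/(2a);\\[3pt]
\alpha=\alpha_c:&\omega=1/d,&J(v)=d^{\,d-2}\sum_l(-v_l)_+^d;\\[3pt]
\alpha>\alpha_c:&\omega=0,&J(v)=0\text{ if }\min_lv_l\ge dt-1,\text{ and }J(v)=\infty\text{ otherwise.}
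\end{array}
\]
Put $\sigma^2\equiv\alpha(3+\pi^2)/6$ if $k=3$, and $\sigma^2\equiv0$ if $k\ge4$. Let $\gamma$ be Euler's constant and $dv$ the Euclidean volume on $H$. Let $Y_*$ be the point of largest coordinate sum among $Y_1,\dots,Y_n$.

\begin{theorem}\label{thm:sharp}
Fix $k\ge3$ and $\alpha\in(0,1)$, and let $n\to\infty$.
\begin{enumerate}
\item We have
\[
P(K_n\le\alpha\mu_n)\sim\frac1{\sqrt k}\exp\Big(\frac{\sigma^2}{2a^2}-\gamma kt\Big)\Big(\int_He^{-J(v)}dv\Big)\,(\log n)^{(k-1)(1-\omega)}\,n^{1-kt}.
\]
\item Given $K_n\le\alpha\mu_n$, the vector $(\log n)^{\omega}\big(Y_*/\log n-t\one\big)$ converges in distribution to the law on $H$ with density proportional to $e^{-J}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The limit is Gaussian below $\alpha_c$ and uniform on a simplex above it. The reason is geometric. Above $\alpha_c$, the required shadow is an inverted simplex that fits inside $\Delta$ and can slide at no cost. Below $\alpha_c$, the boundary of $\Delta$ clips it and holds it at the center. The thresholds $k2^{1-k}$ and $\alpha_c$ correspond to $t=1/2$ and $t=1/d$, so they coincide only for $k=3$.
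\end{remark}

\subsection{The generating function and its coefficients}
Together, Theorems \ref{thm:main} and \ref{thm:sharp} determine the growth of the partial sums of $(c_j)$.

\begin{theorem}\label{thm:coef}
Fix $k\ge3$.
\begin{enumerate}
\item For each $s\in(0,1)$, the series $G(s)\equiv\sum_{r\ge0}\E s^{K_r}$ converges, and $\E s^{K_n}\sim sG(s)^kn^{1-k}$ as $n\to\infty$.
\item Put $x\equiv((k-1)!\,j/k)^{1/(k-1)}$. Let $\vartheta_3\equiv e^{(3+\pi^2)/4}$, and $\vartheta_k\equiv1$ for $k\ge4$. Then, as $j\to\infty$,
\[
c_1+\dots+c_j\sim\frac{\vartheta_k}{\sqrt k}\Big(\frac{2\pi x}{k-2}\Big)^{(k-1)/2}e^{k(x-\gamma)} .
\]
\end{enumerate}
\end{theorem}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:sharp}}
Put $\ell\equiv L+\gamma$ and $A_z\equiv W(\{z\})$. It is classical that $\mu_n$ is the coefficient of $u^d$ in $\prod_{i\le n}(1-u/i)^{-1}$; see \cite{BS,BDHT}. Expanding the logarithm of this product gives the first of the estimates
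\begin{equation}\label{eq:means}
\mu_n=\frac{\ell^d}{d!}+O(\ell^{d-2}),\qquad M(A_z)=\frac{\ell^d}{d!}\Psi(z/\ell)+O(\ell^{d-2})\quad\text{uniformly in }z\in\R_+^k .
\end{equation}
For the second, \eqref{eq:Psi} and \eqref{eq:M} give $d!\,M(A_z)=\sum_{B\ne\emptyset}(-1)^{|B|+1}\E(L+\mathcal G-z_B)_+^d$. Now apply Taylor's formula around $\E\mathcal G=\gamma$.

\begin{lemma}\label{lem:clt}
Suppose that $z=z(n)\in\R_+^k$ and $z/\ell\to z_\infty$, where $\Psi(z_\infty)=\alpha$. Then $\ell^{1-d}\big(N(A_z)-M(A_z)\big)$ converges in distribution to $\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
For $R\in[R_0,\infty]$, let $U_y^R\equiv\{x\in U_y:\sm{x-y}\le R\}$. Here $R_0$ is a constant so large that $\nu(U_y^R)\ge\lambda_y/2$. Let $N_R(A)$ count the points $y\in\eta\cap A$ with $|h(y)|\le R$ for which $U_y^R$ contains no other point of $\eta$. Thus $N_\infty(A)=N(A)$. By the Mecke formula,
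\[
\operatorname{Cov}\big(N_R(A),N_{R'}(A)\big)=\int_A\phi_{R,R'}(h(x))\,dx+\int_A\int_A\chi_{R,R'}(h(x),y-x)\,dy\,dx .
\]
The kernels do not depend on $n$, and $0\le\phi_{R,R'}\le\lambda_xe^{-\lambda_x/2}$. The kernel $\chi_{R,R'}$ is $\lambda_x\lambda_y$ times the difference between the probability that both inserted points $x,y$ are counted and the product of the separate probabilities.

Put $\Lambda=\max(\lambda_x,\lambda_y)$. For incomparable $x,y$, that difference lies between $0$ and
\[
e^{-\nu(U_x^R\cup U_y^{R'})}\,\nu(U_x\cap U_y)\le e^{-\Lambda/2}\Lambda e^{-\|x-y\|_1/2}.
\]
For comparable $x,y$, its absolute value is at most $e^{-\Lambda/2}$, and $\lambda_x\lambda_y=\Lambda^2e^{-\|x-y\|_1}$. In both cases $|\chi_{R,R'}|\le C\Lambda e^{-\Lambda/4}e^{-\|x-y\|_1/2}$. This bound is integrable in $(h(x),y-x)$, even with the weight $(1+|h(x)|)^d$.

Fix $h(x)$ and $y-x$. The values of $(x_1,\dots,x_d)$ for which $x,y\in A_z$ have Lebesgue measure at most $(L+h(x))_+^d/d!$, and this measure is asymptotic to $\alpha\ell^d/d!$. Dominated convergence gives
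\[
\frac{d!}{\alpha\ell^d}\operatorname{Cov}\big(N_R(A_z),N_{R'}(A_z)\big)\longrightarrow\Sigma_{R,R'}\equiv\int\phi_{R,R'}+\iint\chi_{R,R'} .
\]
It also gives $\Sigma_{R,R'}\to\Sigma_{\infty,\infty}$ as $R,R'\to\infty$. For $k\ge4$, the variance of $N(A_z)$ is $O(\ell^d)=o(\ell^{2d-2})$, which proves the lemma.

Let $k=3$, and put $p=\lambda_x/\lambda_{x\vee y}$ and $q=\lambda_y/\lambda_{x\vee y}$. The integral of $\chi_{\infty,\infty}$ over the height equals $pq[(p+q-1)^{-2}-(p+q)^{-2}]$ for incomparable points, and $-pq(p+q)^{-2}$ for comparable ones. Six sign patterns of $y-x$ are of the first kind and two are of the second. Therefore
\[
\Sigma_{\infty,\infty}=1+6\int_1^\infty\frac{\log p}{p(p+1)}\,dp-2\int_1^\infty\frac{\log^2p}{2(p+1)^2}\,dp=1+\frac{\pi^2}3,
\]
since both integrals equal $\pi^2/12$. Thus $\sigma^2=\alpha\Sigma_{\infty,\infty}/2$.

For a fixed large $R$, write $N_R(A_z)$ as a sum over $O(\ell^2)$ unit cubes. The summands have uniformly bounded fourth moments and a dependency graph of bounded degree, and the variance of their sum has order $\ell^2$. Such sums are asymptotically normal \cite{BR}. Finally,
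\[
\lim_{n\to\infty}\ell^{-2}\operatorname{Var}\big(N(A_z)-N_R(A_z)\big)=\tfrac\alpha2\big(\Sigma_{\infty,\infty}-2\Sigma_{R,\infty}+\Sigma_{R,R}\big).
\]
This tends to zero as $R\to\infty$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:transfer}, it suffices to work with $\eta$.

The derivative of $\Psi$ in the direction $\one/k$ equals $-d!\,a$ at $t\one$. It has the same value on all of $Z_\alpha$: when $t\le1/d$, only the term $B=\emptyset$ of the last sum in \eqref{eq:Psi} contributes to it there. Put $\kappa=4/a$. Take $\varepsilon\le\delta_0(\kappa)$ so small that Lemma \ref{lem:one} applies and that this derivative lies between $-2d!\,a$ and $-d!\,a/2$ within distance $4\varepsilon$ of $Z_\alpha$.

Let $\mathcal B$ be the set of points within $\varepsilon L$ of $LZ_\alpha$. On $\mathcal E$ there is exactly one point $z$ of height above $\varepsilon L$. It lies in $\mathcal B$, and $N=1+N^\varepsilon(A_z)$. Since $\nu\{h>\varepsilon L\}\to0$, Lemma \ref{lem:one} gives
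\begin{equation}\label{eq:integral}
P(N\le\alpha\mu_n)=(1+o(1))\int_{\mathcal B}\lambda_zP_n(z)\,dz+O(n^{-I(\alpha)-\rho}),
\end{equation}
where $P_n(z)\equiv P(1+N^\varepsilon(A_z)\le\alpha\mu_n)$. Change variables by
\[
z=\ell y+(u/k)\one,\qquad y=t\one+\ell^{-\omega}v,\qquad u\in\R,\ v\in H.
\]
Then
\begin{equation}\label{eq:jac}
\lambda_z\,dz=k^{-1/2}e^{-\gamma kt}\,n^{1-kt}\,\ell^{d(1-\omega)}\,e^{-u}\,du\,dv .
\end{equation}

\emph{Domination.} Put $Q\equiv\ell(\Psi(z/\ell)-\alpha)/d!$ and $D\equiv\ell(\Psi(y)-\alpha)/d!$. Lemma \ref{lem:cover} gives $D\ge0$. For $z\in\mathcal B$ and large $n$, the segment from $y$ to $z/\ell$ stays within $4\varepsilon$ of $Z_\alpha$. Hence $Q=D-\tilde au$ for some $\tilde a\in[a/2,2a]$. By \eqref{eq:means},
\begin{equation}\label{eq:Q}
\alpha\mu_n-1=M(A_z)-\ell^{d-1}\big(Q+O(1/\ell)\big).
\end{equation}
Let $u_0=D/(2a)$. If $u\le u_0$, then $Q\ge\tilde a(u_0-u)$, and so $\kappa Q\ge2(u_0-u)$. Lemma \ref{lem:conc} therefore gives $P_n(z)\le Ce^{-2(u_0-u)_+}$ for all $u$. Consequently,
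\begin{equation}\label{eq:dom}
e^{-u}P_n(z)\le Ce^{-u_0-|u-u_0|}\le C\exp\Big(-\frac{|u|}2-\frac D{4a}\Big).
\end{equation}

Now consider the three cases, with $\varepsilon$ sufficiently small.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_c$, then \eqref{eq:hess} shows that $D\to aJ(v)$ for each $v$, and that $D\ge aJ(v)/2$ on $\mathcal B$.
\item[(b)] If $\alpha=\alpha_c$, then $t=I(\alpha)=1/d$. Near $t\one$, only the terms with $|B|\le1$ appear in the last sum in \eqref{eq:Psi}. Thus $d!\,a=d^{\,2-d}$ and $\Psi(y)-\alpha=\sum_l(t-y_l)_+^d$. So $D=aJ(v)$ on $\mathcal B$.
\item[(c)] If $\alpha>\alpha_c$, then $v$ ranges over a bounded set. By Lemma \ref{lem:cover}, $D=0$ when $y\in Z_\alpha$, and $D\to\infty$ otherwise. Again $D\to aJ(v)$.
\end{enumerate}
In each case, \eqref{eq:dom} provides an integrable bound in $(u,v)$ that does not depend on $n$. For (b), note that $\sum_l(-v_l)_+=\|v\|_1/2$ on $H$.

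\emph{The limit.} Fix $(u,v)$. If $J(v)=\infty$, the integrand tends to zero by \eqref{eq:dom}. Otherwise $z/\ell$ converges to a point of $Z_\alpha$. Then $z\in\mathcal B$ eventually, $\tilde a\to a$, and $Q\to a(J(v)-u)$. Also $N^\varepsilon(A_z)=N(A_z)$ with probability tending to one. Let $\Xi$ be standard normal. By \eqref{eq:Q} and Lemma \ref{lem:clt},
\[
P_n(z)\longrightarrow P\big(\sigma\Xi\le a(u-J(v))\big)\qquad\text{for }u\ne J(v).
\]
Moreover,
\[
\int_\R e^{-u}P\big(\sigma\Xi\le a(u-J(v))\big)\,du=\E e^{-J(v)-\sigma\Xi/a}=e^{-J(v)+\sigma^2/(2a^2)} .
\]
Dominated convergence, \eqref{eq:integral} and \eqref{eq:jac} prove part 1.

The same argument applies when the coordinates $(u,v)$ of the highest point are restricted to any fixed Borel set. So their conditional law converges, and the limiting density of $v$ is proportional to $e^{-J}$. Since $L^\omega(z/L-t\one)-v\to0$ uniformly for bounded $(u,v)$, part 2 follows.
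\end{proof}

\subsubsection{Proof of Theorem \ref{thm:coef}}
\begin{enumerate}
\item We have $G(s)=\sum_ig_is^i$. This converges because $\log g_i=O(i^{1/d})$, by Step 2 in the proof of Theorem \ref{thm:main}. By \eqref{eq:c}, $\sum_jc_js^j=sG(s)^k$. Fix $0<\alpha<k2^{-d}$ and apply Theorem \ref{thm:main} to the terms $j\le\alpha\mu_n$ of $\E s^{K_n}$. The remaining terms sum to at most $s^{\alpha\mu_n}=o(n^{-d})$.

\item Fix $0<\alpha<k2^{-d}$ and put $j=\lfloor\alpha\mu_n\rfloor$. Since $\mu_{n+1}\le\mu_n+1$ and $\mu_n\to\infty$, every large integer has this form. By Theorem \ref{thm:main},
\[
c_1+\dots+c_j\sim n^dP(K_n\le\alpha\mu_n).
\]
Here $t>1/2$, so $\alpha=k(1-t)^d$, $a=(1-t)^{d-1}/(d-1)!$ and $a/b=(1-t)/(d-1)$. It follows that $\int_He^{-J}dv=(2\pi(1-t)/(d-1))^{d/2}$ and $e^{\sigma^2/(2a^2)}=\vartheta_k$. By \eqref{eq:means}, $x=(1-t)\ell+O(1/\ell)$, and hence $n^{k(1-t)}e^{-\gamma kt}\sim e^{k(x-\gamma)}$. Substitution in Theorem \ref{thm:sharp} gives the result. \qed
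\end{enumerate}

\end{document}
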